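# The Exact Communication–Performance Trade-Off of Partial Diffusion over Noisy Links in Large Clustered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In partial diffusion, each node sends only $L$ of the $M$ entries of its estimate per iteration. We ask how well any algorithm, linear or not, can perform when the links are noisy. Identical nodes with white Gaussian data estimate a fixed vector, and each is scored by the long-run cumulative mean square deviation (MSD) of the estimate whose entries it transmits. Let $\rho=L/M$, and let $S$ be the ratio of total link precision to sensor precision at a node. Consider a network of fully connected clusters whose size grows with $S$ fixed, and whose number grows subexponentially in that size. We prove that the optimal cooperation gain tends to $1+\rho S$ under stochastic entry selection and to $\max\{1+\rho S,\,S\}$ under sequential selection. With sequential selection, cutting the message from the whole vector to one entry therefore costs at most one sensor's worth of accuracy. On $n$-regular, $n$-connected networks with $L=o(M)$, the two optimal gains tend to $1$ and $\max\{1,S\}$ as first $M$ and then the network size grow.

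**Index Terms**—Adaptive networks, distributed estimation, fundamental limits, noisy links, partial diffusion.

## I. INTRODUCTION

We study a network whose nodes estimate a common parameter from streaming data and cooperate by sharing their current estimates. Diffusion strategies are the standard tool for this task [1], [2]. Over ideal links, suitably tuned distributed estimators are asymptotically as accurate as a fusion center [3].

Link noise changes the picture. Its effect has been computed for diffusion least mean square (LMS) filters [4], [5] and for consensus+innovations estimators [6], [7]. These works analyze prescribed recursions. The attainability of optimal accuracy is raised as an open direction in [7], in a heavy-tailed setting.

Links are also costly. The partial diffusion LMS (PDLMS) algorithm of Arablouei *et al.* [8] transmits $L$ of the $M$ entries, chosen sequentially or stochastically, and trades accuracy for communication. Vahidpour *et al.* [9] analyzed it over noisy links. They found that sending more entries can make it worse, and they observed that sequential selection outperforms stochastic selection. This leaves open what the trade-off is when the algorithm is chosen as well as possible.

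Limits that hold for all algorithms are known in related models. Closest in spirit is Brandl's barrier for agents who learn a discrete state from each other's actions [10], which follows the equilibrium bound of [11]. Vives [12] showed that learning from noisy observations of actions can be slow. Information-theoretic bounds for noisy networks are given in [13], [14], where messages are not tied to estimates. None of these results determines the optimal MSD as a function of $L$.

We measure performance by the cooperation gain $\Gamma$, the factor by which the long-run cumulative MSD improves on non-cooperative least squares. The nodes are identical and all data are white Gaussian. Let $\rho=L/M$, and let $S$ be the link-to-sensor precision ratio defined in (5). Our contributions are as follows.

(i) We determine the optimal gain over all algorithms for networks of $\nu$ fully connected clusters of $n$ nodes. If $M$ and $S$ are fixed, $n,\nu\to\infty$ and $\log\nu=o(n)$, then
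$$\Gamma_{\rm sto}\to 1+\rho S,\qquad \Gamma_{\rm seq}\to\max\{1+\rho S,\ S\}.$$
The first limit also holds for a single fully connected network. So does the second when $(1-\rho)S\le1$.

(ii) On every regular network we prove $\Gamma_{\rm sto}\le1+4\rho S$ and $\Gamma_{\rm seq}\le\max\{1,S\}/(1-\sqrt\rho)$. On $n$-regular, $n$-connected networks with $L=o(M)$, both bounds are attained as first $M$ and then the number of nodes grow.

(iii) We construct strategies that attain these limits. One is a diffusion rule with restarts. The other adds a small coded perturbation to one transmitted entry.

The main difficulty is the sharp upper bound in (i). Nodes may learn each other's errors, exploit feedback, or share secrets. We prove that in a large cluster their Bayesian estimates nevertheless remain almost exchangeable, which limits what these devices can achieve.

Section II formulates the problem. Section III proves the upper bounds, and Section IV gives the matching strategies. Section V discusses the resulting trade-off, and Section VI concludes.

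### A. Notation

Regressors are row vectors and all other vectors are columns. We write $|\cdot|$ for the Euclidean norm, $\mathrm{col}\{\cdot\}$ for stacking, $I(\cdot\,;\cdot)$ for mutual information, $\operatorname{avg}$ for an arithmetic mean, and $\imath=\sqrt{-1}$. Logarithms are natural.

## II. PARTIAL DIFFUSION WITH NOISY INFORMATION EXCHANGE

Consider a connected undirected network of $N$ nodes. At iteration $i\ge1$, node $k$ observes a $1\times M$ regressor $u_{k,i}$ and the scalar
$$d_{k,i}=u_{k,i}w+v_{k,i}.\tag{1}$$
It holds an estimate $\psi_{k,i}$ of $w$, with error $e_{k,i}=\psi_{k,i}-w$. From each neighbor $l$ it receives
$$\psi_{lk,i}=K_{l,i}\big(\psi_{l,i}+v^{(\psi)}_{lk,i}\big).\tag{2}$$
The diagonal selection matrix $K_{l,i}$ has $L$ ones and $M-L$ zeros on its diagonal and is known to the receiver.

**Assumptions.**

(i) $w\sim\mathcal N(0,I_M)$, $u_{k,i}\sim\mathcal N(0,\sigma_u^2I_M)$, $v_{k,i}\sim\mathcal N(0,\sigma_v^2)$ and $v^{(\psi)}_{lk,i}\sim\mathcal N(0,\sigma_\psi^2I_M)$, with positive variances.

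(ii) These variables are mutually independent over all indices.

(iii) $B=M/L$ is an integer.

### A. Entry Selection Methods

The entries are partitioned into $B$ sets of size $L$. In the *sequential* scheme, each node cycles through these sets with an arbitrary fixed offset. In the *stochastic* scheme, each node draws a set uniformly and independently at every iteration, after it has formed $\psi_{k,i}$. In both schemes an entry is sent a fraction $\rho=1/B$ of the time.

### B. Strategies and Their Performance

A *strategy* defines $\psi_{k,i}$ as an arbitrary measurable function of what node $k$ observed before iteration $i$. Private or shared random seeds, independent of all the variables above, are allowed. This class contains combine-then-adapt PDLMS. After a shift of the data index, it also contains adapt-then-combine PDLMS, with $\psi_{k,i}$ its intermediate estimate.

The essential constraint is that a node is scored on the vector from which it transmits. Define
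$$\mathrm{MSD}_i=\operatorname*{avg}_k\mathbb E|e_{k,i}|^2,\qquad 
\eta=\limsup_{T\to\infty}\frac1{\log T}\sum_{i\le T}\mathrm{MSD}_i .\tag{3}$$
We always have $\eta\le\limsup i\,\mathrm{MSD}_i$, provided every $\mathrm{MSD}_i$ is finite. If $i\,\mathrm{MSD}_i$ also converges, $\eta$ is its limit.

Put $J=\sigma_u^2/\sigma_v^2$. Let $\hat w_{k,i}$ be the least-squares estimate from the first $i$ samples of node $k$. Each entry $X$ of $\hat w_{k,i}-w$ is distributed as a standard normal variable divided by an independent $(J\chi^2_{i-M+1})^{1/2}$. Hence, for $i\ge2M+6$,
$$\mathbb EX^2=\frac1{J(i-M-1)},\qquad \mathbb EX^4\le\frac{12}{(Ji)^2}.\tag{4}$$

The *cooperation gain* is $\Gamma=M/(J\eta)$. It equals $1$ for non-cooperative least squares and $N$ for a fusion center. We write $\Gamma_{\rm seq}$ and $\Gamma_{\rm sto}$ for its supremum over all strategies under the two selection schemes.

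### C. Network Topologies

In an *$n$-regular* network, every node has $n$ neighbors other than itself. A *clustered* network consists of $\nu$ fully connected clusters of $n$ nodes. Each cluster has one *head* and $n-1$ *members*. Links between clusters join heads only, and the heads form a connected graph. The case $\nu=1$ is the fully connected network. For both classes we put
$$a=n/\sigma_\psi^2,\qquad S=a/J.\tag{5}$$
The phrase "$n\to\infty$ with $S$ fixed" means that $M,L,\sigma_u,\sigma_v$ are fixed and $\sigma_\psi^2=n/(JS)$.

## III. PERFORMANCE ANALYSIS

An accurate network needs a steady flow of information, but accurate estimates make weak signals. We now quantify this conflict.

### A. Information Relations

Fix a window $(s,T]$ with integer endpoints. Replace each sample $x+\mathcal N(0,\sigma^2)$ of iteration $i$ by a path on $(i-1,i]$ with drift $x/\sigma$ and standard Brownian noise. The strategy uses only the increment of this path, so its behavior is unchanged. Sequences indexed by $i$ become step functions, and we write
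$$\|f\|^2=\mathbb E\int_s^T|f_t|^2\,dt .$$
For any filtration $(\mathcal Y_t)$, the map $f\mapsto(\mathbb E[f_t|\mathcal Y_t])_t$ is an orthogonal projection for this norm.

We use the following form of Duncan's formula, which remains valid with feedback [15]–[17].

**Lemma 1** (Gaussian Channel Identity). *Let $W$ be a standard vector Brownian motion on $[s,T]$ in a filtration $(\mathcal F_t)$. Let $h$ be adapted with $\|h\|<\infty$, and let $dY=h\,dt+dW$ with $Y_s=0$. For an $\mathcal F_s$-measurable $U$, let $\Pi$ be the projection for the filtration generated by $U$ and $Y$. Then*
$$D\big(P_{U,Y}\,\|\,P_U\otimes\text{Wiener}\big)=\tfrac12\|\Pi h\|^2.\tag{6}$$

Let $U'$ also be $\mathcal F_s$-measurable, and let $\Pi'$ be the projection for $(U,U',Y)$. Subtracting two instances of (6) gives, for every $q$ adapted to $(U,Y)$,
$$2I(U';Y|U)=\|(\Pi'-\Pi)(h-q)\|^2\le\|h-q\|^2.\tag{7}$$

We give every node the *public information* $\mathcal P$. It consists of all seeds, all past and future selection matrices, and all regressors, measurements $d_{l,j}$ and link noises up to time $s$. We also tell node $k$ its regressors $u_k$ for the whole window.

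Let $\mathcal Y_k$ be the resulting filtration of node $k$, and let $\Pi_k$ be its projection. Put $m_k=\Pi_kw$, and let $\bar m_k(t)=m_k(i-1)$ on $(i-1,i]$. The regressors and selections of iteration $i$ and later are independent of $w$ and of the earlier data. Hence $w-m_k(i-1)$ is independent of $u_{k,i}$ and of every $K_{l,i}$.

**Lemma 2** (Information Needed). *For $T\ge 2M+6$,*
$$2I(w;\mathcal Y_{k,T}|\mathcal P)\ge M\log\frac{J(T-M-1)}{1+NJs}.\tag{8}$$

*Proof:* The estimate $\hat w_{k,T}$ is $\mathcal Y_{k,T}$-measurable. By (4) and the Gaussian maximum-entropy bound, $2I(w;\mathcal Y_{k,T})\ge M\log(J(T-M-1))$. Concavity of $\log\det$ gives
$$2I(w;\mathcal P)=\mathbb E\log\det\Big(I_M+\sigma_v^{-2}\sum_{l}\sum_{j\le s}u_{l,j}^Tu_{l,j}\Big)\le M\log(1+NJs).$$
Subtracting proves the claim. ∎

**Lemma 3** (Selected Entries). *Under stochastic selection,*
$$\|K_le_l\|^2=\rho\|e_l\|^2,\qquad\|K_l(w-\bar m_k)\|^2=\rho\|w-\bar m_k\|^2.$$
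*Under sequential selection,*
$$\big|\,\|K_l(w-m_k)\|^2-\rho\|w-m_k\|^2\big|\le M,\tag{9}$$
$$\|K_le_l\|^2\le\|e_l\|^2-(1-\rho)\|w-m_l\|^2+M.\tag{10}$$
*Relations (9) and (10) also hold with $\bar m$ in place of $m$, and for posterior means in larger filtrations.*

*Proof:* The stochastic case follows from independence. For (9), fix an entry. Its posterior mean square errors, integrated over successive iterations, form a nonincreasing sequence in $[0,1]$. The sums of such a sequence over the $B$ residue classes differ by at most $1$. Summing over the entries gives (9). The posterior mean is optimal entry by entry, so $\|(I_M-K_l)e_l\|\ge\|(I_M-K_l)(w-m_l)\|$. With (9), this gives (10). ∎

### B. A Limit for All Regular Networks

**Theorem 1** (Regular Networks). *On every $n$-regular network,*
$$\Gamma_{\rm sto}\le1+4\rho S,\qquad 
\Gamma_{\rm seq}\le\min\Big\{1+4S,\ \frac{\max\{1,S\}}{1-\sqrt\rho}\Big\}.$$

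*Proof:* Take $s=0$ and assume $\eta<\infty$. Put $V=\operatorname{avg}_k\|e_k\|^2$ and $P=\operatorname{avg}_k\|w-\bar m_k\|^2$, so that $P\le V=O(\log T)$. Apply (7) with $U=(\mathcal P,u_k)$ and $U'=w$, predicting both $w$ and each neighbor's estimate by $\bar m_k$. With (8), this gives
$$M\log T-O(1)\le J\|w-\bar m_k\|^2+\sigma_\psi^{-2}\sum_{l\sim k}\|K_l(\psi_l-\bar m_k)\|^2 .$$
Average over $k$, write $\psi_l-\bar m_k=e_l+(w-\bar m_k)$, and use Minkowski's inequality and Lemma 3.

Under stochastic selection, the right side is at most $JP+\rho a(\sqrt V+\sqrt P)^2\le(J+4\rho a)V$.

Under sequential selection, put $\theta=\sqrt\rho$ and $x=(V-(1-\rho)P)^{1/2}$. Up to $O(\sqrt{\log T})$, the right side is at most $JP+a(x+\theta\sqrt P)^2$. This is at most $(J+4a)V$. For $\rho<1$ it is also at most
$$\max\{J,a\}\Big(P+\frac{x^2}{1-\theta}+\theta P\Big)=\frac{\max\{J,a\}\,V}{1-\theta}.$$
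Divide by $\log T$ and let $T\to\infty$. ∎

### C. The Sharp Limit for Clustered Networks

The loss in Theorem 1 comes from allowing the errors of sender and receiver to point in opposite directions. To remove it, we need a stability property of posterior means.

**Lemma 4** (Coupled Observations). *Suppose $\mathbb P(Y\ne Y')\le\tau$. Let $m=\mathbb E[w|Y]$ and $m'=\mathbb E[w|Y']$. If $\mathbb E|w-m|^4$ and $\mathbb E|w-m'|^4$ are at most $\kappa^2$, then $\mathbb E|m-m'|^2\le14\kappa\sqrt\tau$.*

*Proof:* Let $\mathcal E=\{Y=Y'\}$ and $p=\mathbb P(\mathcal E|Y)$. On $\mathcal E$, the variable $f=\mathbb E[w|Y,\mathcal E]$ equals $\mathbb E[w|Y',\mathcal E]$. Moreover,
$$p(f-m)=\mathbb E[(w-m)1_{\mathcal E}|Y]=-\mathbb E[(w-m)1_{\mathcal E^c}|Y].$$
By Cauchy–Schwarz, $p|f-m|^2$ is always at most $\mathbb E[|w-m|^2|Y]$. When $p\ge1/2$, it is also at most $\mathbb E[|w-m|^21_{\mathcal E^c}|Y]$. Since $\mathbb P(p<1/2)\le2\tau$,
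$$\mathbb E[1_{\mathcal E}|f-m|^2]\le(1+\sqrt2)\kappa\sqrt\tau .$$
The same holds for $m'$. Thus $\mathcal E$ contributes at most $10\kappa\sqrt\tau$ to $\mathbb E|m-m'|^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $4\kappa\sqrt\tau$. ∎

**Theorem 2** (Clustered Networks). *Consider clustered networks with $n\to\infty$, $S$ fixed and $\log\nu=o(n)$. Then*
$$\limsup\Gamma_{\rm sto}\le1+\rho S,\qquad\limsup\Gamma_{\rm seq}\le\max\{1+\rho S,\ S\}.$$

*Proof:* Since $\log N=o(n)$, we can choose integers $b=e^\Lambda$ with $\log N=o(\Lambda)$ and $\Lambda=o(n)$. Fix $\varepsilon\in(0,1)$ and put $R=\lceil e^{1/\varepsilon}\rceil$. Consider one cluster $\mathcal C$ and one window $(s,bs]$ with $s\ge2M+6$.

Constants in $O(\cdot)$ depend only on $M,J,S$. Terms $o(\cdot)$ refer to $n\to\infty$ at fixed $\varepsilon$, uniformly in $s$ and in the strategy. Put
$$V=\frac1n\sum_{l\in\mathcal C}\|e_l\|^2,\qquad V_K=\frac1n\sum_{l\in\mathcal C}\|K_le_l\|^2 .$$
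We seek a lower bound on $V$ that is smaller than $M\Lambda/J$. We may therefore assume $V\le M\Lambda/J$.

Give each member two extra observations, which the strategy ignores: a noisy copy of its own transmission and a weak direct measurement of $w$. Pad unselected entries with pure noise. Member $k$ then observes $u_k$ and paths $X_k,Z_k$, which have independent standard Brownian noises and drifts
$$g_k=\mathrm{col}\{u_kw/\sigma_v,\ \varepsilon^{1/4}w\},\qquad h=\sigma_\psi^{-1}\mathrm{col}\{K_l\psi_l\}_{l\in\mathcal C}.$$
The drift $h$ is the same for all members. From now on $\mathcal Y_k,\Pi_k,m_k$ include the extra observations. With $h^\circ=\sigma_\psi^{-1}\mathrm{col}\{K_lw\}$, we have
$$\|h-h^\circ\|^2=aV_K=O(\Lambda),\qquad\|w-m_k\|^2=O(\Lambda),\tag{11}$$
where the second bound follows from (4).

*Step 1: A small reference group.* We adapt the pinning argument of [18], [19]. For a set $A$ of members, let $\mathcal G_A$ be the filtration generated by $\mathcal P$, $w$ and the observations of $A$. Let $\Pi_A$ be its projection, and let $\Pi_{Ak}$ be the projection for $\mathcal G_{A\cup\{k\}}$. Put
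$$\delta_k=\|\Pi_{Ak}h-\Pi_Ah\|^2 .$$
Add $R$ members to the empty set in uniformly random order. By orthogonality, the successive increments $\delta_k$ sum to at most $\|h-h^\circ\|^2$. Since $\sum_{r<R}1/(r+1)\ge1/\varepsilon$, there is a set $A$ of some size $r<R$ with
$$(r+1)\operatorname*{avg}_{k\in\mathcal T}\delta_k=O(\varepsilon\Lambda),\tag{12}$$
where $\mathcal T$ is the set of members outside $A$. Fix this $A$. All averages below are over $\mathcal T$.

Let $I_k=I(\mathcal G_{A,bs};\mathcal Y_{k,bs}|\mathcal P)$. Apply (6) to $\mathcal G_{A\cup\{k\}}$, and subtract its versions for $\mathcal G_A$ and $\mathcal Y_k$. The drift $h$ occurs $r+1$ times, $r$ times and once, respectively. We obtain
$$2I_k=\|g_k-\Pi_kg_k\|^2+\beta_k+r\delta_k,\qquad\beta_k=\|\Pi_{Ak}h\|^2-\|\Pi_kh\|^2.\tag{13}$$
The process $q_k=\sigma_\psi^{-1}\mathrm{col}\{K_lm_k\}$ is $\mathcal Y_k$-adapted. Hence, by (11),
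$$\beta_k\le\|\Pi_{Ak}h-q_k\|^2\le\|h-q_k\|^2=O(\Lambda).\tag{14}$$

*Step 2: A little extra link noise hardly changes $m_k$.* Let $W_0$ be a Brownian motion independent of everything else, and put $\tilde Z_k=Z_k+\sqrt\varepsilon\,W_0$. A tilde marks quantities in which $\tilde Z_k$ replaces $Z_k$. The observations of $A$ are left unchanged. The computation of (13) now gives
$$2\tilde I_k=\|g_k-\tilde\Pi_kg_k\|^2+\frac{\|\tilde\Pi_{Ak}h\|^2-\|\tilde\Pi_kh\|^2}{1+\varepsilon}+r\tilde\delta_k .$$
Adjoining $W_0$ to $\mathcal Y_k$ changes neither $\Pi_kg_k$ nor $\Pi_kh$, and it yields a filtration containing $\tilde{\mathcal Y}_k$. Therefore $\|\tilde\Pi_kh\|\le\|\Pi_kh\|$, and
$$\|g_k-\tilde\Pi_kg_k\|^2\ge\|g_k-\Pi_kg_k\|^2+\sqrt\varepsilon\,\|m_k-\tilde m_k\|^2 .$$
Also $\|\tilde\Pi_{Ak}h\|^2\ge\|\Pi_Ah\|^2=\|\Pi_{Ak}h\|^2-\delta_k$, and $\tilde\delta_k\ge0$. Data processing gives $\tilde I_k\le I_k$, so
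$$\sqrt\varepsilon\,\|m_k-\tilde m_k\|^2\le\beta_k+r\delta_k-\frac{\beta_k-\delta_k}{1+\varepsilon}\le\varepsilon\beta_k+(r+1)\delta_k .$$
By (12) and (14),
$$\operatorname{avg}\|m_k-\tilde m_k\|^2=O(\sqrt\varepsilon\,\Lambda).\tag{15}$$

*Step 3: The posterior means are almost exchangeable.* Put $H_t=\int_s^th+\sqrt\varepsilon\,W_0(t)$. Let $\Omega$ consist of $\mathcal P$, $w$, the observations of $A$, and $H$, over the whole window. Let $\xi_k$ consist of the regressors and Brownian noises of member $k$ in the window. Since $\tilde Z_k$ is $H$ plus the link noise of member $k$, its degraded observations are a function of $(\Omega,\xi_k)$. This function does not depend on $k$.

The $\xi_k$, $k\in\mathcal T$, are i.i.d. and independent of $U=(\mathcal P,w,u_A)$. If they are all revealed at time $s$, the noises of $A$ and $W_0$ remain Brownian and $h$ remains adapted. We can thus apply (7) to the paths of $A$ and $H/\sqrt\varepsilon$, predicting $h$ by $h^\circ$. Using the independence of the $\xi_k$,
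$$\sum_{k\in\mathcal T}I(\xi_k;\Omega)\le I\big((\xi_k)_{k\in\mathcal T};\Omega\big)\le\tfrac12(r+1/\varepsilon)\|h-h^\circ\|^2=o(n).$$

Let $\tau_k$ be the total variation distance between the law of $(\Omega,\xi_k)$ and the product of its marginals. Pinsker's inequality gives $\operatorname{avg}\tau_k=o(1)$. By maximal coupling conditionally on $\Omega$, there is a copy $\xi_k^*$ of $\xi_k$ that is independent of $\Omega$ and satisfies $\mathbb P(\xi_k^*\ne\xi_k)=\tau_k$.

Let $m_k^*$ be the posterior mean process of $w$ for the observations built from $(\Omega,\xi_k^*)$. Then
$$\text{the law of }(\Omega,m_k^*)\text{ does not depend on }k.\tag{16}$$
For any estimate $\hat w$ available to an observer with posterior mean $m$, conditional Jensen gives $\mathbb E|w-m|^4\le16\,\mathbb E|w-\hat w|^4$. By (4), Lemma 4 therefore applies at time $t$ with $\kappa=O(1/t)$. Integration gives $\|\tilde m_k-m_k^*\|^2=O(\sqrt{\tau_k}\,\Lambda)$. With (15), the numbers $\theta_k=\|m_k-m_k^*\|$ satisfy
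$$\operatorname{avg}\theta_k^2=O(\sqrt\varepsilon\,\Lambda)+o(\Lambda).\tag{17}$$

*Step 4: Replacing the receiver by the sender.* Put $\chi_l=\Pi_A\psi_l$, which is a function of $\Omega$. For a member $l$, we have $\chi_l-w=\Pi_Ae_l$ and $m_l-w=(\mathrm{Id}-\Pi_l)e_l$. A difference of two orthogonal projections has norm at most one, and $K_l$ commutes with both because it is $\mathcal P$-measurable. Hence
$$\|K_l(\chi_l-m_l)\|\le\|K_le_l\|.\tag{18}$$
For $k,l\in\mathcal T$, (16) gives $\|K_l(\chi_l-m_k^*)\|=\|K_l(\chi_l-m_l^*)\|$. With (18),
$$\|K_l(\chi_l-m_k)\|\le\|K_le_l\|+\theta_k+\theta_l .$$
For the at most $R$ nodes $l\in\mathcal C\setminus\mathcal T$, we use instead
$$\|K_l(\chi_l-m_k)\|\le\|K_le_l\|+\|w-m_k\|=\|K_le_l\|+O(\sqrt\Lambda).$$
The first inequality in (14) gives
$$\sqrt{\beta_k}\le\sqrt{\delta_k}+\Big(\frac an\sum_{l\in\mathcal C}\|K_l(\chi_l-m_k)\|^2\Big)^{1/2}.$$
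Minkowski's inequality, (12) and (17) now yield
$$\operatorname{avg}\beta_k\le aV_K+O(\varepsilon^{1/4}\Lambda)+o(\Lambda).\tag{19}$$

*Step 5: The information balance.* Put $P=n^{-1}\sum_{k\in\mathcal T}\|w-m_k\|^2$, so that $0\le P\le V$. The posterior mean square error is nonincreasing, so $\|w-\bar m_k\|^2\le\|w-m_k\|^2+M$. Predicting $u_kw$ by $u_k\bar m_k$ then gives
$$\|g_k-\Pi_kg_k\|^2\le(J+\sqrt\varepsilon)\|w-m_k\|^2+JM .$$
By Lemma 2, $2I_k\ge M\Lambda-o(\Lambda)$. Averaging (13) and using (12) and (19), we obtain
$$M\Lambda\le JP+aV_K+O(\varepsilon^{1/4}\Lambda)+o(\Lambda).\tag{20}$$

Under stochastic selection, $JP+aV_K\le(J+\rho a)V$. Under sequential selection, (10) gives $V_K\le V-(1-\rho)P+M$. Maximizing over $0\le P\le V$ yields
$$JP+aV_K\le\max\{J+\rho a,\ a\}\,V+aM .$$
Average over the clusters and sum over the windows $(s_0b^j,s_0b^{j+1}]$. This bounds $\eta$ from below, uniformly over strategies. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

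## IV. STRATEGIES THAT ATTAIN THE LIMITS

The last maximization has two extreme cases. When $P=V$, nodes send their best estimates. When $P=0$, they know $w$ very accurately and their whole error is a deliberate signal. We realize both cases asymptotically.

Both strategies work in epochs $(s,bs]$, where $s=s_0b^j$, $s_0$ is a large multiple of $2B$, and $b=e^\Lambda\ge2$ is now a fixed integer. Before the first epoch, $\psi_{k,i}=0$. If the cumulative MSD per epoch has upper limit at most $c$ as $s\to\infty$, then $\eta\le c/\Lambda$.

### A. Diffusion with Restarts

Each node listens to exactly $n-1$ neighbors. Fix one entry, suppress its index, and let $\kappa_{l,j}\in\{0,1\}$ indicate whether node $l$ sends it at iteration $j$. For $s<i\le bs$, set
$$\psi_{k,i}=\frac{Ji\,\hat w_{k,i-1}+\sigma_\psi^{-2}\sum_{s<j<i}\sum_l\psi_{lk,j}}{D_{k,i}},\qquad 
D_{k,i}=Ji+\sigma_\psi^{-2}\sum_{s<j<i}\sum_l\kappa_{l,j}.\tag{21}$$
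Each received entry is weighted as a direct measurement of $w$. Received entries are discarded at the end of the epoch, before their common error becomes significant.

**Theorem 3** (Diffusion with Restarts). *Let $n\to\infty$ with $S$ fixed, along $n$-regular or clustered networks. Under either selection scheme, the optimal gain has lower limit at least $1+\rho S$.*

*Proof:* Write $e_{k,i}=z_{k,i}+c_{k,i}$, where
$$c_{k,i}=\frac{1}{\sigma_\psi^2D_{k,i}}\sum_{s<j<i}\sum_l\kappa_{l,j}\,e_{l,j}.$$
The term $z_{k,i}$ involves only the least-squares error and incoming link noises of node $k$. Given the selections, these terms are centered and independent across nodes. By (4), their variances are at most
$$\frac{i}{(i-M-2)D_{k,i}}\le\frac2{Js}.$$

Let $c_i$ be the largest root mean square of $c_{k,i}$ over $k$. Since $1/(\sigma_\psi^2D_{k,i})\le S/(ni)$,
$$c_i\le S\sqrt{\frac2{nJs}}+S\sum_{s<j<i}\frac{c_j}{j}.$$
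Gronwall's inequality gives $c_i\le Sb^S\sqrt{2/(nJs)}$. Thus $\sum_ic_i^2\le2S^2b^{2S+1}/(nJ)$, which tends to zero as $n\to\infty$.

Put $a'=\rho a(1-1/n)$. As $s\to\infty$ with $i/s\to x$, the ratio $D_{k,i}/s$ tends in probability to $Jx+a'(x-1)$, and it is always at least $J$. Bounded convergence gives
$$\limsup_{s\to\infty}\sum_i\mathbb Ez_{k,i}^2\le\int_1^b\frac{dx}{Jx+a'(x-1)}\le\frac{\Lambda+\log(1+S)}{J+a'} .$$
Combine the two bounds by Minkowski's inequality and sum over the $M$ entries. Letting $n\to\infty$ and then $\Lambda\to\infty$ brings the resulting bound on $\eta$ to $M/(J+\rho a)$. ∎

### B. Coding Through One Entry

Signaling through a quantity that also carries a cost goes back to Witsenhausen [20]. Under sequential selection, one entry of the estimate can serve as a Gaussian channel whose input energy is paid for in MSD.

An *exchange* is a protocol with a number $F$ of rounds that does not depend on $s$. In each round, every node broadcasts a real number, which each neighbor receives with independent $\mathcal N(0,\sigma_\psi^2)$ noise. Node $k$ starts with $\hat w_{k,s}$ and ends with an output $y_k\in\mathbb R^M$. Its *energy* is the sum of the squares of its broadcasts. Put $\delta=(bs)^{-1/2}$.

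**Lemma 5** (Energy Becomes MSD). *Let $0<p\le1$. Suppose that, for all large $s$, an exchange has mean energy per node at most $E_0$, and each entry of each $y_k-w$ exceeds $2\delta$ in modulus with probability at most $p$. Then, for every $L$, some sequential strategy has*
$$\eta\le E_0/\Lambda+CM\big(1/\Lambda+\sqrt p\big),\tag{22}$$
*where $C$ depends only on $J$.*

*Proof:* Divide the epoch into frames of $2B$ iterations. The exchange runs first, and each round takes $G=\lfloor s/(2BF)\rfloor$ frames. During the exchange, $\psi_{k,i}=\hat w_{k,s}$ except for the following perturbations.

Node $k$ fixes one entry, which it transmits twice per frame. To broadcast $x$, it adds $x/\sqrt{2G}$ to this entry at the first transmission of each frame and subtracts the same amount at the second. A neighbor sums the $2G$ samples with these signs and divides by $\sqrt{2G}$. The unperturbed value cancels, leaving $x+\mathcal N(0,\sigma_\psi^2)$. The cross terms in the squared error also cancel, so the cumulative error rises by exactly $x^2$. By (4), the exchange period costs at most $E_0+O(M)$ per node.

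In a later frame that starts after iteration $i$, node $k$ uses $y_k$ clipped entrywise to $\hat w_{k,i}\pm\varrho$, where $\varrho=p^{-1/4}i^{-1/2}$. Fix an entry and let $X$ be its least-squares error. If this entry of $y_k$ is within $2\delta$ of $w$, the error is at most $2\delta+(|X|-\varrho)_+$. Otherwise it is at most $|X|+\varrho$. The mean square error is therefore at most
$$8\delta^2+2\varrho^{-2}\mathbb EX^4+2\sqrt{p\,\mathbb EX^4}+2p\varrho^2=8\delta^2+O(\sqrt p/i).$$
Summing over the epoch gives $O(1+\sqrt p\,\Lambda)$ per entry. ∎

Our exchanges use two classical devices.

*Orthogonal signaling* [21]. For $\gamma>0$, one of $e^\ell$ messages can be broadcast with
$$\text{energy }2\sigma_\psi^2(1+\gamma)^2\ell,\qquad\text{error probability at most }2e^{-\gamma^2\ell/4}\text{ per receiver}.\tag{23}$$
To do so, send one pulse in one of $e^\ell$ rounds and decode with the threshold $(1+\gamma/2)\sigma_\psi\sqrt{2\ell}$. The Gaussian tail bound and a union bound give (23).

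*Binning* [22]. Suppose that a *root* node holds a vector $z$, each entry of which is within $\delta$ of the corresponding entry of $w$ with probability $1-O(\Lambda^{-2})$. Put $Q=\lceil\Lambda e^{\Lambda/2}\rceil$. The root rounds $z/\delta$ to an integer vector and reduces it modulo $Q$. The resulting message has length
$$\ell=M\log Q=\tfrac M2\big(\Lambda+O(\log\Lambda)\big).\tag{24}$$
A node that learns this message outputs the point of $\delta\mathbb Z^M$ with these residues that is nearest to $\hat w_{k,s}$. Since $Q\delta\ge\Lambda/\sqrt s$, Chebyshev's inequality shows that each output entry is within $2\delta$ of its target with probability $1-O(\Lambda^{-2})$.

It remains to produce $z$ at negligible average cost and to deliver the message.

**Theorem 4** (Coded Partial Diffusion).

*(a) Along clustered networks with $n,\nu\to\infty$ and $S$ fixed, $\liminf\Gamma_{\rm seq}\ge S$.*

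*(b) Fix $n\ge2$, the variances and $\varepsilon>0$. There is an $N_0$ such that every $n$-regular, $n$-vertex-connected network with $N\ge N_0$ satisfies $\Gamma_{\rm seq}\ge(1-\varepsilon)S$ for all sufficiently large $M$ and every $L$ dividing $M$. The threshold for $M$ may depend on the network.*

*Proof of (a):* Fix $\gamma>0$ and then a large $\Lambda$. Put $\Delta=\lceil\Lambda^2\rceil$. Choose as roots a maximal set of heads at pairwise distance greater than $2\Delta$ in the graph of heads. For $\nu>\Delta$, the balls of radius $\Delta$ around the roots are disjoint and each contains more than $\Delta$ heads. Hence there are at most $\nu/\Delta$ roots. By maximality, every head is within distance $2\Delta$ of a root.

In each cluster that contains a root, run the following procedure for every entry. Its unwrapping step is borrowed from phase estimation [23]. Put $\omega=\sqrt s/\Lambda$ and $\phi_k^0=\omega\hat w_{k,s}$. At stage $j=0,\dots,j_*$, where $j_*=\lceil\log_2Q\rceil$, node $k$ broadcasts the real and imaginary parts of $\sqrt\Lambda\,e^{\imath\phi_k^j}$. It averages what it receives from its $n-1$ cluster neighbors and divides by $\sqrt\Lambda$. Calling the result $f_k^j$, it sets $\phi_k^{j+1}=2\arg f_k^j$.

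Let $\zeta$ be a circular complex Gaussian variable with variance $1/(a\Lambda)$ in each real coordinate. Define
$$\alpha_0=e^{-1/(2J\Lambda^2)},\qquad\alpha_{j+1}=\mathbb E\,e^{2\imath\arg(\alpha_j+\zeta)} .$$
These numbers are real by symmetry. If $\alpha_j\ge1/2$, then $|\arg(\alpha_j+\zeta)|<\pi/12$ except with probability at most $e^{-c\Lambda}$, where $c>0$ depends only on $a$. For large $\Lambda$, induction therefore gives $\alpha_j\ge1/2$ for all $j$.

We claim that, as $s,n\to\infty$,
$$e^{-\imath2^j\omega w}\operatorname*{avg}_le^{\imath\phi_l^j}\to\alpha_j\quad\text{in probability}.\tag{25}$$
For $j=0$, this follows from the independence and asymptotic normality of the least-squares errors. If it holds for $j$, then $e^{-\imath2^j\omega w}f_k^j$ equals $\alpha_j+\zeta_k$ plus a term that tends to zero in probability uniformly in $k$. By rotation invariance, the $\zeta_k$ are i.i.d., and their law tends to that of $\zeta$. The map $x\mapsto e^{2\imath\arg x}$ is bounded and continuous away from zero, so the law of large numbers gives (25) for $j+1$.

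Thus, for large $s$ and $n$, the following holds at the root $k$ with probability $1-O(\Lambda^{-2})$: we have $|\hat w_{k,s}-w|\le\pi/(2\omega)$, and every $\arg f_k^j$ is within $\pi/4$ of $2^j\omega w$ modulo $2\pi$.

The root sets $z_{-1}=\hat w_{k,s}$. It then takes for $z_j$ the solution of $2^j\omega z\equiv\arg f_k^j\pmod{2\pi}$ nearest to $z_{j-1}$. The solutions are $2\pi/(2^j\omega)$ apart. If $|z_{j-1}-w|\le\pi/(2^{j+1}\omega)$, the nearest one therefore satisfies $|z_j-w|\le\pi/(2^{j+2}\omega)$. By induction, $|z_{j_*}-w|\le\delta$.

This procedure uses energy $O(M\Lambda^2)$ per node in a fraction at most $1/\Delta$ of the clusters. Its network average is $O(M)$.

Each root now forms its message (24). The messages travel along a shortest-path forest of the heads. Every head broadcasts once using (23), and members decode the broadcast of their head. A node depends on at most $2\Delta+1$ decodings, so Lemma 5 applies with $p=O(\Lambda^{-2})$ for large $\Lambda$. Only one node in $n$ is a head, so
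$$E_0\le\frac{2(1+\gamma)^2\ell}{a}+O(M).$$
By (22) and (24), $\eta\le(1+\gamma)^2M/a+O(M\log\Lambda/\Lambda)$ for all large $n,\nu$. Let $\Lambda\to\infty$ and then $\gamma\to0$.

*Proof of (b):* Fix $\gamma$ and $\Lambda$. Choose one root and a connected set of $N_1=\lceil\Lambda^2e^\Lambda\rceil$ nodes containing it. Each of these nodes rounds $\hat w_{k,s}/\delta$, reduces it modulo an integer $Q'$, and relays it to the root within the set, using (23).

The root resolves the residues with its own least-squares estimate. By (4), $Q'$ can be chosen independently of $M$, $N$ and $s$ so that, barring channel errors, any given entry is resolved for all $N_1$ nodes with probability at least $1-\Lambda^{-2}$. Let $z$ be the average of the recovered vectors. Rounding contributes at most $\delta/2$ per entry, and the averaged least-squares error has variance $O(\delta^2/\Lambda^2)$. Thus $z$ is accurate enough for binning. The total energy is at most $C'M$, with $C'$ independent of $M$ and $N$.

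To deliver the message, we use the multicast theorem [24], [25]. It states that if an acyclic network with integer capacities has a flow of integer value $f$ from its source to each sink separately, then a linear code over any sufficiently large finite field delivers $f$ symbols to all sinks simultaneously.

Choose $T_0>N$ with $T_0/(T_0-N)\le1+\gamma$. In each of $T_0$ stages, the root broadcasts $n$ packets and every other node broadcasts one. Unfold this system in time, with unlimited memory at each node. Represent each broadcast by a unit-capacity edge into an auxiliary vertex that feeds all neighbors at the next stage. The resulting network is acyclic.

By Menger's theorem, the root is joined to any other node by $n$ internally disjoint paths, each of length less than $N$. Launch one packet along each path in each of the first $T_0-N$ stages. This is a flow of value $n(T_0-N)$. The message can therefore be multicast with packets of length $\ell/(n(T_0-N))+O(1)$ once $M$ is large. An auxiliary vertex has a single input, so its operations can be performed by the receivers.

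Send each packet using (23). As $M\to\infty$, the number of transmissions stays fixed and their lengths diverge, so the probability of any channel error tends to zero. Lemma 5 applies with $p=O(\Lambda^{-2})$ and
$$\limsup_{M\to\infty}\frac{E_0}M\le(1+\gamma)^3\Big(1+\frac nN\Big)\frac{\Lambda+O(\log\Lambda)}a+\frac{C'}N .$$
Choose $\gamma$ small, then $\Lambda$ large, then $N_0$ large. By (22), $\eta\le M/((1-\varepsilon)a)$ for all large $M$, uniformly in $L$. ∎

## V. DISCUSSION OF THE TRADE-OFF

Theorems 2, 3 and 4(a) combine to give the main result.

**Corollary 1** (Exact Trade-Off). *Under Assumptions (i)–(iii), consider clustered networks with $n\to\infty$, $S$ fixed and $\log\nu=o(n)$. Then*
$$\Gamma_{\rm sto}\to1+\frac LM\,S .$$
*If also $\nu\to\infty$ or $(1-L/M)S\le1$, then*
$$\Gamma_{\rm seq}\to\max\Big\{1+\frac LM\,S,\ S\Big\}.$$

Theorems 1 and 4(b), together with the non-cooperative strategy, give a sparse counterpart.

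**Corollary 2** (Sparse Networks). *Under the same assumptions, fix $n\ge2$ and the variances. Consider $n$-regular, $n$-vertex-connected networks, such as rings or square toroidal grids. Let $M\to\infty$ with $L=o(M)$, and then $N\to\infty$. The iterated upper and lower limits equal $\max\{1,S\}$ for $\Gamma_{\rm seq}$ and $1$ for $\Gamma_{\rm sto}$.*

The table evaluates the limits of Corollary 1 for $M=100$, $S=100$ and $\nu\to\infty$.

| Entries sent, $L$ | 1 | 10 | 50 | 100 |
|---|---|---|---|---|
| Stochastic selection | 2 | 11 | 51 | 101 |
| Sequential selection | 100 | 100 | 100 | 101 |

In the regime of Corollary 1 with $\nu\to\infty$, we draw the following conclusions.

- The optimal gain never decreases with $L$. The reversal found in [9] for fixed combination weights disappears at the optimum.
- Under stochastic selection, a received entry is worth exactly one direct measurement of that entry of $w$ at the link noise level. Coding and feedback cannot improve on the linear rule (21).
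- Under sequential selection, the gain does not depend on $L$ as long as $L\le M(1-1/S)$. Since $\max\{1+\rho S,S\}\ge S$, one entry per iteration is always within one sensor of full diffusion.
- The advantage of sequential selection comes from predictability. A node that knows which entry will be sent can concentrate its error there.

These results have limits. They concern a fixed parameter and the cumulative criterion (3), and $i\,\mathrm{MSD}_i$ varies within each epoch under our strategies. The proofs do not give practical rates of convergence in the network size. For a single fully connected network with sequential selection and $(1-\rho)S>1$, we prove only that the gain lies asymptotically between $1+\rho S$ and $S$. For sparse networks at fixed $\rho$, the exact constant remains open.

## VI. CONCLUSION

We determined the optimal cooperation gain of partial diffusion over noisy links, among all algorithms, for large clustered networks with identical nodes and white Gaussian data. Under stochastic selection, the gain is affine in the number of transmitted entries. Under sequential selection, one entry per iteration recovers the full-diffusion gain up to the contribution of a single sensor. For well-connected regular networks, we obtained the corresponding limits when the transmitted fraction of a long parameter vector tends to zero.
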